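\documentclass{amsart}
\usepackage{natbib,amsmath,amssymb,amsthm,bm,mathtools,enumitem}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\overline{\mathrm{N}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[Possibility functions and probability densities]{Sharp lower bounds on the discrepancy between log-concave possibility functions and probability densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

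\begin{abstract}
A log-concave function on $\R^d$ with finite positive integral can be normalised as a possibility function or as a probability density. The two choices agree on expected values, marginal likelihoods and sample averages when the function is normal, and we determine how close they can come otherwise. Let $\eta$ be the largest uniform distance from an exponential tilt of the possibility function to the normal possibility functions. Under a normal likelihood, these tilts are the posteriors. We prove that, for some tilt, the possibilistic expected value (the mode) and the mean are at least $c_d\,\eta/\log(e/\eta)$ standard deviations apart. A construction shows that this order, logarithm included, is attained in every dimension $d\geq2$, whereas the sharp order is $\eta$ when $d=1$. For marginal likelihoods, and for averages of a fixed number $n\geq2$ of variables, the logarithm of the ratio between the two versions must oscillate by order $\eta$, which is sharp in every dimension. No smoothness is assumed. The constants depend on $d$, and on $n$ for averages, and are not explicit.
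\end{abstract}

\maketitle

\section{Formulation}

Bayesian inference about a parameter in $\R^d$ starts from the product of a prior and a likelihood, which has to be normalised before it can be interpreted. Dividing by the integral gives a probability density. Dividing by the supremum gives a \emph{possibility function} $f$, which describes an uncertain variable $\bm{x}$ through the outer probability measure $B\mapsto\sup_B f$. An asymptotic theory for the second option is developed by \citet{HCD19}. Their law of large numbers identifies $\E^*(\bm{x})=\argmax f$ as the expected value. Their central limit theorem and Bernstein--von Mises theorem have as a limit the normal possibility function, which in $\R^d$ reads
$$
\Nb(x;\mu,\Gamma)=\exp\Big(-\frac12\ip{x-\mu}{\Gamma^{-1}(x-\mu)}\Big).
$$

In normal models, the two options agree before any limit is taken. The expected values coincide, the marginal likelihoods are proportional, and so are the two descriptions of a sample average. Since optimisation is often cheaper than integration, it would be useful to extend this agreement, at least approximately, to models that are appreciably non-normal. We determine how far this is possible under log-concavity, a weak form of the shape assumption in the central limit theorem of \citet{HCD19}.

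\subsection{Proposed approach}
\label{sec:approach}

We bound the disagreement from below in terms of the distance to normality. A formal calculation shows where the difficulty lies. If $-\log f(x)=|x|^2/2+v(x)$ with $v$ small and slowly varying, then the mean differs from the mode by about $-\frac12\nabla\Delta v$, while the distance to normality is governed by the whole tensor $\nabla^3v$. When $d\geq2$, the former can vanish while the latter does not, as the harmonic polynomial $x_1^3-3x_1x_2^2$ shows. A lower bound therefore cannot come from a local expansion alone.

However, a cubic perturbation cannot be continued indefinitely without breaking convexity. We exploit this by considering all the posteriors of a model together. Agreement between the two forms of inference then becomes a non-local equation for $-\log f$, which reduces at large scales to the Monge--Amp\`ere equation. The entire convex solutions of the latter are quadratic, so the cubic term has to disappear somewhere between the unit scale and the large scales. It can do so gradually over many scales, and this produces a logarithm in the optimal bound.

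Several ingredients are borrowed. Combining a large-scale limit with the fact that second derivatives are subsolutions is inspired by \citet{CL03,CL04}, and our auxiliary function is of the Bernstein--Pogorelov type. The relation between the Hessian of a log-Laplace transform and isotropic constants is used by \citet{K06}, and the self-concordance of this transform by \citet{BE15}. The construction in Section~\ref{sec:sharp} adapts the classical example showing that a bounded Laplacian does not imply bounded second derivatives.

\subsection{Posterior mean and MAP}

The relation between the posterior mean and the maximum a posteriori (MAP) estimate has been studied from several angles. \citet{G11} shows that, under normal noise, the posterior mean for one prior is the MAP for another. \citet{BL14} and \citet{P19} interpret both estimates through Bregman losses in log-concave models. The closest work is that of \citet{OY23}, who find pairs of priors for which the two estimates agree up to $o_p(1/n)$ in smooth models. Their Corollary~2.2 gives the asymptotic form of the calculation above, which goes from the third derivatives to the gap between the estimates. Our bounds go in the opposite direction and involve no limit in the sample size.

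Normal limits of possibility functions are also obtained by \citet{MW24} for inferential models. Exact characterisations of the normal law through a location parameter of its tilts exist, for instance for the median \citep{LMP18}. The equation $f*f(2x)=\lambda f(x)^2$, which expresses exact agreement for the average of two variables, is studied on finite abelian groups by \citet{B24}. To the best of our knowledge, the quantitative bounds below and their sharpness are new.

\subsection{Structure and contributions}

The discrepancies and the distance to normality $\eta$ are defined in Section~\ref{sec:defs}. For log-concave possibility functions with finite positive integral, the contributions are as follows.
\begin{enumerate}[label=\arabic*),wide,nosep]
\item In Section~\ref{sec:mean}, the largest gap between the two expected values over all tilts is bounded below by a multiple of $\eta/\log(e/\eta)$, and by a multiple of $\eta$ when $d=1$.
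\item In Section~\ref{sec:avg}, lower bounds of order $\eta$ are given for marginal likelihoods and for sample averages of any fixed size $n\geq2$.
\item In Section~\ref{sec:sharp}, all these orders are shown to be attained. In particular, the logarithm is needed exactly when $d\geq2$.
\end{enumerate}
The proofs are in the appendices.

\subsection{Notations}

Table~\ref{tbl} lists the recurring notations. We write $B_r$ for the closed Euclidean ball of radius $r$ centred at $0$, $u^*$ for the Legendre transform of $u$, and $\osc g=\sup g-\inf g$. Throughout, $Z$ is a standard normal vector and $\nu$ is a unit vector. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $d$ and may change from line to line.

\begin{table}[h]
\caption{Recurring notations}
\label{tbl}
\begin{tabular}{r|l|c}
Notation & Description & Equation\\
\hline
$f_t$, $p_t$ & Tilted possibility function and density & \eqref{eq:tilts}\\
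$m_t$, $\Sigma_t$, $\phi(t)$ & Mean, covariance, log-ratio of normalisers & \eqref{eq:basic}\\
$\eta$ & Distance to normality & \eqref{eq:eta}\\
$\delta$, $\omega$, $\omega_n$ & Discrepancies & \eqref{eq:delta}, \eqref{eq:omegan}
\end{tabular}
\end{table}

\section{Comparing possibility functions and densities}
\label{sec:defs}

We call a possibility function $f$ on $\R^d$ \emph{admissible} if it is upper semi-continuous and log-concave with $0<\int f<\infty$. We write $V=-\log f$.

\paragraph{Tilts.}
Define
$$
\Lambda(t)=\log\int e^{\ip{t}{x}}f(x)\dd x,\qquad U(t)=\log\sup_x e^{\ip{t}{x}}f(x)=V^*(t).
$$
Log-concave functions with finite positive integral decay exponentially, so $T=\{\Lambda<\infty\}$ is the interior of $\{U<\infty\}$. For $t\in T$, the two normalisations of the tilted function are
\begin{equation}
\label{eq:tilts}
f_t(x)=e^{\ip{t}{x}-U(t)}f(x),\qquad p_t(x)=e^{\ip{t}{x}-\Lambda(t)}f(x).
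\end{equation}
The expected value under $f_t$ is the subdifferential $\partial U(t)=\argmax f_t$. The mean and covariance of $p_t$ and the log-ratio of the normalising constants are
\begin{equation}
\label{eq:basic}
m_t=\nabla\Lambda(t),\qquad \Sigma_t=\nabla^2\Lambda(t),\qquad \phi(t)=\Lambda(t)-U(t)=\log\int f_t.
\end{equation}

\begin{example}
\label{ex:bayes}
Consider an upper semi-continuous log-concave prior possibility function $f_{\bm{\theta}}$ that is positive on an open set, with the likelihood $\Nb(y;\theta,\Gamma)$. The posterior possibility function $f$ for $y=0$ is admissible, and the posterior for a general $y$ is $f_t$ with $t=\Gamma^{-1}y$. If $f_{\bm{\theta}}$ is used instead as a possibly improper prior density, then the posterior is $p_t$. The ratio of the two marginal likelihoods is proportional to $e^{\phi(t)}$. In this model, a supremum over $t$ is a supremum over the observation.
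\end{example}

\paragraph{Sample averages.}
The average $\bm{s}_n$ of $n$ uncertain variables independently described by $f$ is described by
$$
f_{\bm{s}_n}(x)=\sup\Big\{\prod_{i=1}^n f(x_i):\frac1n\sum_{i=1}^nx_i=x\Big\}=f(x)^n,
$$
where the last equality follows from log-concavity. For $n\geq2$, let $p_{S_n}$ be the continuous density of the average of $n$ independent random variables with density $p_0$.

\begin{defn}
The distance to normality of an admissible $f$ is
\begin{equation}
\label{eq:eta}
\eta(f)=\sup_{t\in T}\,\inf_{\mu,\Gamma}\,\|f_t-\Nb(\mu,\Gamma)\|_\infty\in[0,1].
\end{equation}
The discrepancies in expected value and in marginal likelihood are
\begin{equation}
\label{eq:delta}
\delta(f)=\sup_{t\in T}\ \sup_{x\in\argmax f_t}\big|\Sigma_t^{-1/2}(x-m_t)\big|,\qquad \omega(f)=\osc_T\phi.
\end{equation}
For $n\geq2$, the discrepancy in sample average $\omega_n(f)\in[0,\infty]$ is the least number such that, for some $b>0$,
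\begin{equation}
\label{eq:omegan}
b\,f_{\bm{s}_n}\leq p_{S_n}\leq b\,e^{\omega_n(f)}f_{\bm{s}_n}\quad\text{on }\R^d.
\end{equation}
It is infinite if no such bounds hold.
\end{defn}

These four quantities vanish for normal possibility functions. They are unchanged by tilting $f$ and by invertible affine changes of variable. In Example~\ref{ex:bayes}, $\eta$ is the worst-case error of the best normal approximation to the posterior possibility function.

\begin{example}
For the gamma possibility function $f(x)\propto x^\alpha e^{-\beta x}$ on $[0,\infty)$, with $\alpha,\beta>0$, tilting only changes $\beta$ and $\delta(f)=(\alpha+1)^{-1/2}$. The exact match of expected values noted by \citet{HCD19} for this family relies on shifting the shape parameter by one, and so compares two functions that are not proportional.
\end{example}

\section{Lower bounds}
\label{sec:lower}

\subsection{Expected values}
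\label{sec:mean}

Our main result is the following, where $\eta/\log(e/\eta)$ is read as $0$ when $\eta=0$.

\begin{thm}
\label{thm:mean}
For every $d\geq1$ there is $c_d>0$ such that every admissible possibility function $f$ on $\R^d$ satisfies
$$
\delta(f)\geq
\begin{dcases}
c_1\,\eta(f) & \text{if } d=1,\\
c_d\,\frac{\eta(f)}{\log(e/\eta(f))} & \text{if } d\geq2.
\end{dcases}
$$
\end{thm}

In the setting of Example~\ref{ex:bayes}, suppose that the MAP is within $\delta\leq1/2$ posterior standard deviations of the posterior mean for every observation. Then every posterior possibility function is uniformly within $C\delta\log(1/\delta)$ of a normal one. Agreement of the expected values alone thus implies a conclusion of Bernstein--von Mises type.

\subsection{Marginal likelihoods and sample averages}
\label{sec:avg}

There is no logarithmic loss for the two other discrepancies.

\begin{thm}
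\label{thm:evidence}
For every $d\geq1$ there is $c_d>0$ such that $\omega(f)\geq c_d\,\eta(f)$ for every admissible $f$ on $\R^d$.
\end{thm}

\begin{thm}
\label{thm:avg}
For every $d\geq1$ and $n\geq2$ there is $c_{d,n}>0$ such that every admissible $f$ on $\R^d$ satisfies
$$
\omega_n(f)\geq c_{d,n}\max\{\omega(f),\eta(f)\}.
$$
\end{thm}

Theorem~\ref{thm:avg} involves a single sample size. For instance, it implies that the only log-concave densities with $p*p(2x)\propto p(x)^2$ are normal.

\begin{remark}
The proofs show that the three theorems remain true if $\eta(f)$ is replaced by $\sup_t\|f_t-\Nb(m_t,\Sigma_t)\|_\infty$, or by the largest total variation distance between $p_t$ and $\mathrm{N}(m_t,\Sigma_t)$.
\end{remark}

\section{Sharpness}
\label{sec:sharp}

The orders in Section~\ref{sec:lower} cannot be improved, even for very regular models.

\begin{thm}
\label{thm:sharp}
In each of the following cases, there is a sequence of smooth, strongly log-concave possibility functions on $\R^d$, each equal to $\Nb(0,I)$ outside a ball, along which $0<\eta\to0$ and the stated bounds hold.
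\begin{enumerate}[label=(\roman*),nosep]
\item For $d\geq2$: $\delta\leq C\eta/\log(e/\eta)$.
\item For $d\geq1$: $\delta+\omega\leq C\eta$, and $\omega_n\leq Cn\eta$ for all $n\geq2$.
\end{enumerate}
\end{thm}

The first sequence is given, for large $N$, by
\begin{equation}
\label{eq:example}
V(x)=\frac{|x|^2}{2}+4^{-N}w_N(x),\qquad w_N(x)=(x_1^3-3x_1x_2^2)\sum_{j=0}^{N-1}\chi(2^{-j}x),
\end{equation}
where $\chi$ is a fixed smooth function equal to $1$ on $B_{3/2}$ and to $0$ outside $B_2$. Near the origin the $N$ terms add up. Their effects on the gap between mean and mode do not, because each term is harmonic outside its own annulus. These functions arise in Example~\ref{ex:bayes} with $\Gamma=2I$.

\begin{example}
Log-concavity cannot be dropped from Theorems~\ref{thm:mean} and~\ref{thm:evidence}. Let $f(x)=e^{-x^2/2}\cos^2(kx)$, so that $f_t(x)$ is proportional to $e^{-(x-t)^2/2}\cos^2(kx)$. The maximisers of the latter function are within $\pi/(2k)$ of $t$, its supremum is $1-O(k^{-2})$, and its integral is $\sqrt{\pi/2}\,(1+e^{-2k^2}\cos2kt)$. Hence $\delta$ and $\omega$ tend to $0$ as $k\to\infty$. Yet $f$ vanishes between the points $0$ and $\pi/k$, at which it is close to $1$, so $\liminf_k\eta\geq1/2$.
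\end{example}

\section{Conclusion}

For log-concave models, possibilistic and probabilistic inference agree across all tilts only to the extent that the model is normal, and we have found the exact order of this constraint in each fixed dimension. Only the expected values in dimension $d\geq2$ can agree to a higher order than the distance to normality, and the gain is a single logarithm.

Our constants come from compactness arguments, and we do not know whether they can be chosen independently of $d$ and $n$. The bounds also use all tilts. It would be interesting to find their analogues for likelihoods whose observations only generate a bounded or discrete set of tilts.

\appendix

\section{Additional results and proofs for Section~\ref{sec:lower}}

\subsection{Preliminaries}

We say that $f$ is in \emph{standard position} if $m_0=0$ and $\Sigma_0=I$. To \emph{standardise $f$ at $t$} is to replace it by $x\mapsto f_t(m_t+\Sigma_t^{1/2}x)$. The largest skewness of a tilt,
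$$
\kappa(f)=\sup_{t\in T,\,\nu}\frac{|\partial_\nu^3\Lambda(t)|}{\ip{\nu}{\Sigma_t\nu}^{3/2}},
$$
is unchanged by this operation. We use the following known results.

\begin{enumerate}[label=K.\arabic*,wide]
\item\label{K:iso} In standard position, $p_0(x)\leq Ce^{-c|x|}$ and $\sup p_0\geq c$ \citep[Chapter~2]{BGVV14}. Since $\sup p_t=e^{-\phi(t)}$, every admissible $f$ therefore satisfies $|\log\det\Sigma_t-2\phi(t)|\leq C$ and $\kappa\leq C$.

\item\label{K:compact} A sequence of admissible functions in standard position has a subsequence converging almost everywhere to an admissible $f$ in standard position. Along it, the functions $U$ and $\Lambda$ converge locally uniformly on the set $T$ of $f$. The convergence of the densities follows from \ref{K:iso} and \citet[Proposition~2]{CS10}, that of $U$ from \citet[Theorems~7.17 and~11.34]{RW98}, and that of $\Lambda$ from dominated convergence.

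\item\label{K:exp} The function $\Lambda$ is lower semi-continuous, and $\nabla\Lambda$ is a diffeomorphism from $T$ onto the interior $\Omega$ of $\{f>0\}$ \citep[Chapters~7--9]{BN78}. Thus $\Lambda^*$ is smooth on $\Omega$ with $\nabla^2\Lambda^*(m_t)=\Sigma_t^{-1}$. Moreover $\Lambda^*(x)=\infty$ for $x\notin\Omega$, since $\int e^{r\ip{\nu}{y-x}}f(y)\dd y\to0$ as $r\to\infty$ for a direction $\nu$ separating $x$ from $\Omega$.

\item\label{K:sc} In standard position, if $a>0$ and $a\geq\kappa$, then $B_{1/a}\subseteq T$, and on this ball $I/4\preceq\Sigma_t\preceq4I$ and $\|\nabla^3\Lambda\|\leq8a$. This is the basic estimate for self-concordant functions \citep[Section~2.1]{NN94}.

\item\label{K:sec} Let $u:\R^d\to[0,\infty]$ be convex, with $u(0)=0$, with compact sublevel sets, and of class $C^2$ on its open domain. If $b^{-1}\leq\det\nabla^2u\leq b$ on $\{u\leq2h\}$, then
$$
(1+c)\{u\leq h\}\subseteq\{u\leq2h\}\qquad\text{and}\qquad AB_{c\sqrt h}\subseteq\{u\leq h\}\subseteq AB_{C\sqrt h}
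$$
for some matrix $A$ of determinant $1$, where $c$ and $C$ depend on $d$ and $b$. These are Caffarelli's estimates for sections \citep[Chapter~3]{Gu01}.

\item\label{K:jcp} A convex viscosity solution of $\det\nabla^2W=1$ on $\R^d$ is a quadratic polynomial. This is the J\"orgens--Calabi--Pogorelov theorem \citep[Theorem~1.1]{CL03}, and is elementary when $d=1$.
\end{enumerate}

We also record two identities. For $t\in T$ and almost every $r\in[0,1]$, the derivative of $r\mapsto\phi(rt)$ is $\ip{m_{rt}-x}{t}$ with $x\in\partial U(rt)$. Hence
\begin{equation}
\label{eq:length}
|\phi(t)-\phi(0)|\leq\delta\int_0^1\ip{t}{\Sigma_{rt}t}^{1/2}\dd r.
\end{equation}
Next, for $n\geq2$, let $J(t)=\log(\int f_t^n/\int f_t)$. Then
\begin{equation}
\label{eq:J}
\osc_T\big((n-1)\phi-J\big)\leq\omega_n,\qquad -d\log n\leq J\leq0.
\end{equation}
The first bound is obtained by integrating \eqref{eq:omegan} against $e^{n\ip{t}{x}}$. The second follows from $f_t^n\leq f_t$ and from $f_t(x^*+x/n)^n\geq f_t(x^*+x)$, where $x^*$ maximises $f_t$.

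\subsection{Exact agreement}

The quantitative argument needs the following qualitative statement as a starting point. We include a proof to keep the article self-contained.

\begin{prop}
\label{prop:exact}
If $f$ is admissible and either $\omega(f)=0$ or $\omega_n(f)=0$ for some $n\geq2$, then $f$ is normal.
\end{prop}

\begin{proof}
We refer to the case $\omega=0$ as the case $n=1$. In this proof, constants may depend on $f$ and $n$. We translate $f$ so that $m_0=0$.

\begin{description}[wide]
\item[Growth] In all cases $\phi$ is bounded, by \eqref{eq:J}. Taking Legendre transforms gives $\Lambda^*-C\leq V\leq\Lambda^*+C$. By \ref{K:iso} and \ref{K:exp}, both $\Lambda-\Lambda(0)$ and $\Lambda^*-\Lambda^*(0)$ satisfy the assumptions of \ref{K:sec} at every height. Iterating the first inclusion there shows that they are finite on $\R^d$ with polynomial growth. So $V$ has polynomial growth, and by convexity so do its subgradients.

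If $n=1$ then $V-\Lambda^*$ is constant and $V$ is smooth. If $n\geq2$ then $f$ is Lipschitz with $|\nabla f|\leq Ce^{-c|x|}$. The convolution power $f^{*n}$ is then of class $C^2$, and so is $V$ because $f^{*n}(nx)\propto f(x)^n$.

\item[The equation] Let $D(y,x)=V(y)-V(x)-\ip{\nabla V(x)}{y-x}$. Let $L=\R^d$ if $n=1$, and $L=\{z\in(\R^d)^n:\sum_iz_i=0\}$ otherwise. The assumption says that the left-hand side of
\begin{equation}
\label{eq:nonlocal}
\int_L\exp\Big(-\sum_{i=1}^nD(x+z_i,x)\Big)\dd z=\int_Le^{-|z|^2/2}\dd z
\end{equation}
does not depend on $x$. After a dilation of $\R^d$, \eqref{eq:nonlocal} holds for all $x$. It is preserved by linear changes of variable of determinant $1$.

Given $x$, let $z\in L$ be random with density proportional to the integrand on the left. Set $X_i=x+z_i$ and $Pg(x)=\E g(X_1)$. When $n=1$, $X_1$ has density $p_t$ with $t=\nabla V(x)$. We have
$$
\mathbb{P}(|X_1|>r)\leq\exp\big(C(1+|x|)^C-cr\big).
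$$
For $n=1$ this is Chernoff's bound together with the growth of $\Lambda$. For $n\geq2$ it holds because the density of $X_1$ is at most $Cf(\cdot)/f(x)^n$. All moments of $X_1$ thus grow polynomially in $x$.

It follows that $\nabla^2V$ has polynomial growth. Indeed, for $n=1$ it is the inverse of $\Cov(X_1)$, whose determinant is bounded below. For $n\geq2$, placing the two derivatives on different factors of $f^{*n}$ gives $\|\nabla^2V(x)\|\leq2n\,\E|\nabla V(X_1)|^2$. These bounds justify the differentiations and integrations by parts below.

\item[Three inequalities] Let $H=\partial_\nu^2V$ and $g=\partial_\nu V-\ip{\nu}{\cdot}$. We claim that
\begin{equation}
\label{eq:three}
PV-V\leq d,\qquad PH\geq H,\qquad P(g^2)-g^2\geq\frac{(PH-1)^2}{2PH}.
\end{equation}
First, $P$ fixes affine functions and $\nabla V$. For $n=1$ this follows from $m_t=x$ and an integration by parts. For $n\geq2$ it follows from exchangeability and from differentiating
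\begin{equation}
\label{eq:diff}
\log\int_L\exp\Big(-\sum_iV(x+z_i)\Big)\dd z=\text{const}-nV(x).
\end{equation}
Write $\Psi(z)=\sum_iD(x+z_i,x)$. By convexity and integration by parts on $L$,
$$
n(PV-V)=\E\Psi\leq\E\ip{\nabla\Psi}{z}=\dim L\leq nd.
$$

For $n=1$, the second inequality is the Cram\'er--Rao bound
$$
\E\nabla^2V(X_1)=\Cov(\nabla V(X_1))\succeq\Cov(X_1)^{-1}=\nabla^2V(x).
$$
For $n\geq2$, differentiating \eqref{eq:diff} twice gives $nH=nPH-\Var(\sum_i\partial_\nu V(X_i))$.

For the third inequality, let $\bar\nu=\nu$ if $n=1$ and $\bar\nu=(\nu,-\nu,0,\dots,0)/\sqrt2$ otherwise. Set $\xi=\partial_{\bar\nu}\Psi(z)$ and $\zeta=\ip{\bar\nu}{z}$. Integration by parts gives $\E\xi^2=PH$ and $\E\xi\zeta=1$. Thus $PH>0$ and, by the Cauchy--Schwarz inequality, $(PH-1)^2\leq PH\cdot\E(\xi-\zeta)^2$. The variable $\xi-\zeta$ equals $g(X_1)-g(x)$ if $n=1$ and $(g(X_1)-g(X_2))/\sqrt2$ otherwise. In both cases $\E(\xi-\zeta)^2\leq2\Var g(X_1)=2(P(g^2)-g^2)$, which proves \eqref{eq:three}.

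\item[Large scales] For $R\geq1$, let $A_R$ be the matrix given by \ref{K:sec} for $\Lambda^*-\Lambda^*(0)$ at height $R$. Define $V_R=V\circ A_R$ and $W_R(x)=V_R(\sqrt Rx)/R$. By \ref{K:sec}, the convex functions $W_R$ are locally uniformly bounded. Let $W$ be a locally uniform limit along a sequence $R\to\infty$.

Suppose that $q$ is a quadratic polynomial with Hessian $Q\succ0$ and that $W-q$ has a strict local maximum. Then there are points $x_R$ and a fixed $r>0$ such that the function $D$ associated with $V_R$ satisfies
$$
D(x_R+y,x_R)\leq\tfrac12\ip{y}{Qy}\qquad\text{for }|y|\leq r\sqrt R.
$$
Inserting this in \eqref{eq:nonlocal} and letting $R\to\infty$ gives $(\det Q)^{-\dim L/(2d)}\leq1$, that is, $\det Q\geq1$. At a strict local minimum the inequality for $D$ is reversed, and convexity gives $D(x_R+y,x_R)\geq c\sqrt R|y|$ for $|y|>r\sqrt R$. Hence $\det Q\leq1$ in that case.

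So $W$ is a viscosity solution of $\det\nabla^2W=1$. Since $W\geq0=W(0)$, it is a quadratic form by \ref{K:jcp}. The possible limits form a compact set. After multiplying the $A_R$ by bounded matrices of determinant $1$, we may therefore assume that $W_R\to|x|^2/2$ locally uniformly as $R\to\infty$. By convexity, the gradients also converge locally uniformly.

For large $R$ we then have $B_{\sqrt R}\subseteq\{V_R\leq R\}\subseteq B_{2\sqrt R}$. This implies $\|A_{13R}^{-1}A_R\|\leq8$. As $V(x)\geq c|x|-C$, it also implies $\|A_R\|\leq CR$. In particular, $V_R$ and its first two derivatives are bounded by $C(R+|x|)^C$.

\item[Maximum principle] Let $M(R)$ be the supremum of $\|\nabla^2V_R\|$ on $\{V_R\leq R\}$, and let $M'$ be its supremum on $B=B_{5\sqrt R}$. For large $R$ we have $B\subseteq\{V_R\leq13R\}$, and therefore $1/2\leq M'\leq64M(13R)$. Choose $\varepsilon=\varepsilon(R)\geq1/R$, tending to $0$, such that $|\nabla V_R(x)-x|\leq\varepsilon\sqrt R$ on $B$.

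Fix $\nu$ and $x_0\in B_{2\sqrt R}$. With $H$, $g$, $D$ and $P$ now associated with $V_R$, consider
$$
\Phi=\frac{H}{M'}+\frac{g^2}{\varepsilon R}-\frac{4D(\cdot,x_0)}{R}.
$$
On $B$, the sum of the first two terms lies in $[0,1+\varepsilon]$. Also $D(y,x)=|y-x|^2/2+o(R)$ uniformly for $x,y\in B$. Since $\Phi(x_0)\geq0$, the maximum of $\Phi$ over $B$ is attained at some $x_1\in B_{3\sqrt R}$.

By convexity, $D(y,x_1)\geq\sqrt R|y-x_1|/3$ whenever $|y-x_1|\geq\sqrt R$. As $\Phi$ is polynomially bounded, the event $X_1\notin B$ contributes $O(e^{-cR})$ to $P\Phi(x_1)-\Phi(x_1)$. This difference is therefore at most $1/R$ for large $R$. With $\beta=PH(x_1)$, \eqref{eq:three} yields
$$
\frac{(\beta-1)^2}{2\beta\varepsilon R}-\frac{4d}{R}\leq\frac1R.
$$
Hence $H(x_1)\leq\beta\leq1+C\sqrt\varepsilon$. From $\Phi(x_0)\leq\Phi(x_1)$ we get $H(x_0)\leq H(x_1)+\varepsilon M'$, and so
$$
M(R)\leq1+C\sqrt{\varepsilon(R)}+64\,\varepsilon(R)M(13R).
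$$
Since $M$ grows at most polynomially and $\varepsilon(R)\to0$, iterating this inequality shows that $M$ is bounded for large $R$. Using it once more gives $\limsup_RM(R)\leq1$.

\item[Conclusion] For large $R$ and $|x|\leq1$ we now have $V(A_Rx)+V(-A_Rx)\leq2V(0)+2$. So the $A_R$ are bounded, and a subsequence converges to some $A$ of determinant $1$. The function $V\circ A$ has Hessian at most $I$ everywhere, so its function $D$ satisfies $D(y,0)\leq|y|^2/2$. By \eqref{eq:nonlocal}, equality holds for all $y$, and $V$ is quadratic.\qedhere
\end{description}
\end{proof}

\subsection{Approximate agreement}

We treat Theorems~\ref{thm:mean} and~\ref{thm:evidence} together by setting
$$
(\epsilon,\alpha)=(\delta,1)\quad\text{or}\quad(\epsilon,\alpha)=(\omega,0),\qquad\text{and}\qquad a=\kappa+\epsilon.
$$
If $\epsilon=0$ then $f$ is normal, by \eqref{eq:length} and Proposition~\ref{prop:exact}. We therefore assume that $\epsilon>0$.

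\begin{prop}
\label{prop:small}
Uniformly over admissible $f$ on $\R^d$, we have $a\to0$ as $\epsilon\to0$.
\end{prop}

\begin{proof}
Otherwise, after standardising, there is a sequence in standard position with $\epsilon\to0$ along which the third moments of $p_0$ do not tend to $0$. Let $f$ be a limit given by \ref{K:compact}. On compact subsets of its set $T$, the functions $\Lambda$ of the sequence are eventually uniformly bounded, and hence so are the covariances $\Sigma_t$. By \eqref{eq:length}, or by the definition of $\omega$, the limit of the functions $\phi$ is constant. So $f$ is normal by Proposition~\ref{prop:exact}. By \ref{K:iso} and dominated convergence the third moments tend to $0$, a contradiction.
\end{proof}

From now on $a$ is small and $f$ is in standard position. Define
$$
\lambda(s)=\Lambda(s)-\Lambda(0)-\frac{|s|^2}{2},\qquad\sigma(s)=\|\nabla^2\lambda(s)\|=\|\Sigma_s-I\|.
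$$
The function $\lambda$ vanishes at $0$ together with its first two derivatives. By \ref{K:sc} and \eqref{eq:length},
\begin{equation}
\label{eq:local}
\|\nabla^3\lambda(s)\|\leq8a,\qquad|\phi(s)-\phi(0)|\leq2\epsilon(1+|s|)^\alpha,\qquad s\in B_{1/a}.
\end{equation}
We set $\rho=a^{-1/10}$ and write $\E_\rho F=\E(F\,\bm{1}_{|Z|\leq\rho})$. Let $h_\nu(x)=\ip{\nu}{x}^3-3\ip{\nu}{x}$.

\begin{prop}
\label{prop:expansion}
If $a$ is small enough, then $V(x)\geq\rho|x|/4$ outside $B_\rho$, and
\begin{equation}
\label{eq:V}
V(x)=\frac{|x|^2}{2}-\lambda(x)+O\big(\epsilon(1+|x|)+a^2(1+|x|)^4\big),\qquad x\in B_\rho.
\end{equation}
Moreover $\eta\leq Ca$, and
\begin{align}
\phi(0)&=\tfrac d2\log2\pi+\E_\rho\lambda(Z)+O(\epsilon+a^2),\label{eq:phi0}\\
\partial_\nu^3\Lambda(0)&=\E_\rho\big(h_\nu(Z)\lambda(Z)\big)+O(\epsilon+a^2).\label{eq:skew}
\end{align}
\end{prop}

\begin{proof}
Since $U(0)=0$, we have $U(s)=|s|^2/2+\lambda(s)-\phi(s)+\phi(0)$. For $x\in B_\rho$ and $|s-x|\leq1$, \eqref{eq:local} gives
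$$
\ip{s}{x}-U(s)=\frac{|x|^2}{2}-\lambda(x)-\frac{|s-x|^2}{2}+O\big(a(1+|x|)^2|s-x|+\epsilon(1+|x|)\big).
$$
The error tends to $0$ with $a$, so this concave function of $s$ is smaller on the sphere $|s-x|=1$ than at its centre. Its supremum $V(x)$ is thus attained inside that sphere, and maximising gives \eqref{eq:V}. The bound outside $B_\rho$ follows by convexity.

As $|\lambda(x)|\leq Ca|x|^3$, exponentiating \eqref{eq:V} gives
$$
f(x)=e^{-|x|^2/2}\Big(1+\lambda(x)+O\big((\epsilon+a^2)(1+|x|)^6\big)\Big),\qquad x\in B_\rho.
$$
The complement of $B_\rho$ contributes $O(a^2)$ to all moments of order at most $3$. So $f$ is within $Ca$ of $\Nb(0,I)$, both uniformly and in $L^1$. Since $f$ can be standardised at any $t$, we obtain $\eta\leq Ca$. Integrating the expansion gives \eqref{eq:phi0}. Finally, $\partial_\nu^3\Lambda(0)=\int h_\nu\,p_0$ because $p_0$ is centred, and $\E_\rho h_\nu(Z)=0$. This gives \eqref{eq:skew}.
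\end{proof}

For $t\in T$, let $r_t(y)$ be the difference between $\lambda(t+y)$ and its second-order Taylor polynomial at $y=0$. Standardising at $t$ replaces $\lambda$ by $r_t(\Sigma_t^{-1/2}\,\cdot)$, so \eqref{eq:phi0} becomes
\begin{equation}
\label{eq:phit}
\phi(t)=\tfrac d2\log2\pi+\tfrac12\log\det\Sigma_t+\E_\rho r_t(\Sigma_t^{-1/2}Z)+O(\epsilon+a^2).
\end{equation}
The expectation is $O(a)$. In particular,
\begin{equation}
\label{eq:det}
\log\det\Sigma_t=2(\phi(t)-\phi(0))+O(a),\qquad t\in T.
\end{equation}

Let $R=1/(4a)$ and $\bar\sigma=\sup_{B_{2R}}\sigma$. The bound \eqref{eq:local} only gives $\bar\sigma=O(1)$. The following improvement rules out the persistent cubic term discussed in Section~\ref{sec:approach}.

\begin{prop}
\label{prop:flat}
Uniformly over admissible $f$ in standard position, $\bar\sigma\to0$ when both $a\to0$ and $\epsilon/a\to0$.
\end{prop}

\begin{proof}
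Consider a sequence along which $a\to0$ and $\epsilon/a\to0$, and set
$$
u(s)=a^2\big(\Lambda(s/a)-\Lambda(0)\big).
$$
This function is convex and lower semi-continuous, with unique minimiser $0$, so its sublevel sets are compact. Its Hessian is $\Sigma_{s/a}$.

For $s$ in the domain of $u$, the function $\psi(r)=u(rs)$ satisfies $\psi'\geq0$ and $|\psi'''|\leq(\psi'')^{3/2}$ on $[0,1]$. On a subinterval over which $\sqrt{\psi''}$ has integral $1$, the function $\log\psi''$ varies by at most $1$, and so $\psi$ increases by at least $1/(2e)$. Therefore $\int_0^1\sqrt{\psi''}\leq1+2e\,u(s)$. By \eqref{eq:length}, or by the definition of $\omega$,
$$
|\phi(s/a)-\phi(0)|\leq\frac{\epsilon}{a}\big(1+2e\,u(s)\big).
$$
It follows from \eqref{eq:det} that $\det\nabla^2u\to1$ uniformly on $\{u\leq\sqrt{a/\epsilon}\}$.

By \ref{K:sc}, $\{u\leq1\}$ contains $B_{1/2}$. Iterating the first inclusion in \ref{K:sec}, the functions $u$ are eventually uniformly bounded on each ball. Every subsequence thus has a further subsequence converging locally uniformly on $\R^d$. The limit is a viscosity solution of $\det\nabla^2W=1$, hence quadratic by \ref{K:jcp}. On $B_1$, the Hessians $\nabla^2u$ are $8$-Lipschitz and equal to $I$ at the origin. By the Arzel\`a--Ascoli theorem they converge uniformly to $\nabla^2W$, which is constant and therefore equal to $I$. Since $\bar\sigma=\sup_{B_{1/2}}\|\nabla^2u-I\|$, the result follows.
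\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorems~\ref{thm:mean} and~\ref{thm:evidence}]
Since $\eta\leq1$, we may assume that $\epsilon$ is smaller than any given constant depending on $d$. By Proposition~\ref{prop:small}, the same then holds for $a$. Let $f$ be in standard position.

\begin{description}[wide]
\item[A linear equation] Let $w=\chi(\cdot/R)\lambda$, with $\chi$ as in \eqref{eq:example}, extended by $0$ outside $B_{2R}$. On $B_{2R}$ we have $|\nabla\lambda|\leq2R\bar\sigma$ and $|\lambda|\leq2R^2\bar\sigma$, so $\|\nabla^2w\|\leq C\bar\sigma$ on $\R^d$. Define $Gw(t)=\E w(t+Z)$ and $g=Gw-w$. Then $|g|\leq C\bar\sigma$ on $\R^d$.

For $t\in B_R$, we simplify \eqref{eq:phit}. First, $\log\det\Sigma_t=\Delta\lambda(t)+O(\sigma(t)^2)$. Second, $\|\Sigma_t^{-1/2}-I\|\leq C\sigma(t)$ and $|\nabla r_t(y)|\leq4a|y|^2$ on $B_{2\rho}$, so replacing $\Sigma_t^{-1/2}Z$ by $Z$ costs $O(a\sigma(t))$. Third,
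$$
\tfrac12\Delta\lambda(t)+\E_\rho r_t(Z)=g(t)+O(a^2),
$$
because $w=\lambda$ on $t+B_\rho$, $|w|\leq CR^2$, and the normal tails beyond $\rho$ are smaller than any power of $a$. With \eqref{eq:local}, we obtain
\begin{equation}
\label{eq:linear}
g(t)=g_0+O\big(\epsilon(1+|t|)^\alpha+a^2+\sigma(t)^2\big),\qquad t\in B_R,
\end{equation}
where $g_0=\phi(0)-\frac d2\log2\pi=O(a)$. Similarly, since $\partial_\nu^3Gw(0)=\E(h_\nu(Z)w(Z))$, \eqref{eq:skew} reads
\begin{equation}
\label{eq:skew2}
\partial_\nu^3\Lambda(0)=\partial_\nu^3Gw(0)+O(\epsilon+a^2).
\end{equation}

\item[Inversion] Let $\gamma_j$ be the density of $\mathrm{N}(0,jI)$ and let $K=\sum_{j\geq1}\partial_\nu^3\gamma_j$. The bound $|\partial_\nu^3\gamma_j(t)|\leq Cj^{-(d+3)/2}e^{-|t|^2/(4j)}$ shows that the series converges in $L^1$, with
$$
\int K=0,\qquad|K(t)|\leq C(1+|t|)^{-d-1}.
$$
When $d=1$, the Fourier transform of $K$ is a multiple of $\xi^3/(e^{\xi^2/2}-1)$. This is a Schwartz function, so $K$ is one too. Consequently,
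$$
\int_{B_R}|K(t)|(1+|t|)^\alpha\dd t\leq C\ell,\qquad
\ell=\begin{cases}\log(1/a)&\text{if }\alpha=1\text{ and }d\geq2,\\1&\text{otherwise.}\end{cases}
$$
As $w$ is bounded, $\partial_\nu^3G^jw\to0$ as $j\to\infty$, and telescoping gives
$$
\partial_\nu^3Gw=-\sum_{j\geq1}\partial_\nu^3G^jg=-K*(g-g_0).
$$
We evaluate this at $0$. The complement of $B_R$ contributes at most $C(\bar\sigma+a)/R$. On $B_R$ we use \eqref{eq:linear}, together with
$$
\int_{B_R}|K(-t)|\,\sigma(t)^2\dd t\leq C\int_0^\infty\frac{\min(8ar,\bar\sigma)^2}{r^2}\dd r\leq Ca\bar\sigma.
$$
Then \eqref{eq:skew2} yields
\begin{equation}
\label{eq:absorb}
|\partial_\nu^3\Lambda(0)|\leq C\epsilon\ell+Ca(a+\bar\sigma).
\end{equation}

\item[Conclusion] By Proposition~\ref{prop:flat}, there is $\theta>0$, depending only on $d$, such that the last term of \eqref{eq:absorb} is at most $a/2$ whenever $a\leq\theta$ and $\epsilon\leq\theta a$. We may assume that $a\leq\theta$. If $\epsilon\leq\theta a$, we apply \eqref{eq:absorb} to $f$ standardised at an arbitrary $t$, with an arbitrary $\nu$. This gives $a-\epsilon=\kappa\leq C\epsilon\ell+a/2$. If $\epsilon>\theta a$ then $a<\epsilon/\theta$. In both cases,
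\begin{equation}
\label{eq:final}
a\leq C\epsilon\ell.
\end{equation}
Recall that $\eta\leq Ca$. When $\ell=1$, this gives $\eta\leq C\epsilon$, which proves Theorem~\ref{thm:evidence} and the case $d=1$ of Theorem~\ref{thm:mean}. In the remaining case $\delta\geq ca/\log(1/a)\geq c\eta/\log(e/\eta)$, because $r\mapsto r/\log(1/r)$ is increasing on $(0,1)$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Here constants may depend on $n$. By Theorem~\ref{thm:evidence}, it suffices to prove that $\omega\leq C\omega_n$. By \eqref{eq:J}, $\omega\leq\omega_n+d\log n$. If the claim fails, there is therefore a sequence of admissible functions along which $\omega$ is positive and bounded and $\omega_n/\omega\to0$. We omit the index of the sequence and pass to subsequences freely.

By \eqref{eq:J} we eventually have $\osc J\geq\omega/2$. After standardising at a suitable point,
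\begin{equation}
\label{eq:contra}
\big|J(0)+\tfrac d2\log n\big|\geq\omega/5.
\end{equation}
Take a limit as in \ref{K:compact}. Since $\omega_n\to0$, the limit satisfies $p_{S_n}\propto f^n$ almost everywhere. This then holds everywhere, because an admissible function is continuous in the interior of its support and along segments from there to the boundary. The limit is normal by Proposition~\ref{prop:exact}, so the left-hand side of \eqref{eq:contra} tends to $0$. Hence $\omega\to0$, and \eqref{eq:final} with $\epsilon=\omega$ gives $\omega\leq a\leq C\omega$.

Define $v(x)=\omega^{-1}(V(x)-|x|^2/2)$ on $B_\rho$, and $v=0$ elsewhere. By Proposition~\ref{prop:expansion}, $|v(x)|\leq C(1+|x|)^3$ and
\begin{equation}
\label{eq:fv}
f=e^{-|x|^2/2}(1-\omega v)+O(\omega^2),\qquad f^n=e^{-n|x|^2/2}(1-n\omega v)+O(\omega^2),
\end{equation}
with errors measured in both $L^1$ and $L^\infty$. Given that the average of $n$ independent standard normal vectors equals $x$, each of them is distributed as $x+\tau Z$ with $\tau^2=1-1/n$. Expanding $f^{*n}$ by \eqref{eq:fv} thus gives, locally uniformly in $x$,
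$$
\log\frac{p_{S_n}(x)}{f(x)^n}=\text{const}+n\omega\big(v(x)-\E v(x+\tau Z)\big)+o(\omega).
$$
The left-hand side has oscillation $\omega_n=o(\omega)$. So $v-\E v(\cdot+\tau Z)$ differs by $o(1)$, locally uniformly, from its value at $0$, and this value is bounded. The functions $\E v(\cdot+\tau Z)$ are locally uniformly bounded and Lipschitz. Hence $v$ converges locally uniformly to a continuous function $v_\infty$ of at most cubic growth, for which $v_\infty-\E v_\infty(\cdot+\tau Z)$ is constant.

The multiplier $1-e^{-\tau^2|\xi|^2/2}$ vanishes only at the origin, so the Fourier transform of $v_\infty$ is supported there. Thus $v_\infty$ is a polynomial of degree at most $3$. We also have $v_\infty(0)=0$. Indeed $v(0)\geq0$, while $v\leq0$ at the maximisers of $f$, which tend to $0$ by Proposition~\ref{prop:expansion}. For such a polynomial,
$$
\E v_\infty(Z)=\tfrac12\Delta v_\infty(0)=n\,\E v_\infty(Z/\sqrt n).
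$$
Integrating \eqref{eq:fv} now gives
$$
J(0)+\tfrac d2\log n=\omega\big(\E v(Z)-n\,\E v(Z/\sqrt n)\big)+O(\omega^2)=o(\omega),
$$
which contradicts \eqref{eq:contra}.
\end{proof}

\section{Proof of the result in Section~\ref{sec:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), let $V$ be given by \eqref{eq:example} and write $\varepsilon=4^{-N}$. By homogeneity, $w_N(x)=\sum_{j<N}8^jw_1(2^{-j}x)$. Therefore, on $\R^d$,
$$
\|\nabla^2w_N\|\leq C2^N,\qquad\|\nabla^3w_N\|\leq CN,\qquad\|\nabla^4w_N\|\leq C,\qquad|\nabla\Delta w_N|\leq C.
$$
The last bound holds because the Laplacian of the $j$th term is supported in the annulus $\frac32\,2^j\leq|x|\leq2^{j+1}$, and these annuli are disjoint. Hence $\nabla^2V=I+O(2^{-N})$. Since $V$ and $\nabla V$ vanish at $0$, the function $f=e^{-V}$ is a smooth, strongly log-concave possibility function for large $N$.

Fix $t\in\R^d$, let $x^*$ be the maximiser of $f_t$, and let $x^*+Y$ have density $p_t$. Uniformly in $t$ and $y$,
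$$
f_t(x^*+y)=\exp\big(-(1+O(2^{-N}))|y|^2/2\big).
$$
It follows that $\eta\to0$, that $\E|Y|^3\leq C$, and that both $\E YY^{\top}$ and $\Sigma_t$ equal $I+O(2^{-N})$. An integration by parts gives $\E\nabla V(x^*+Y)=t=\nabla V(x^*)$. Expanding $\nabla V$ to second order around $x^*$, we obtain
$$
0=\nabla^2V(x^*)\,\E Y+\frac\varepsilon2\nabla\Delta w_N(x^*)+O(\varepsilon N2^{-N})+O(\varepsilon).
$$
Thus $|m_t-x^*|=|\E Y|\leq C\varepsilon$, and $\delta\leq C\varepsilon$.

On the other hand, $V(r,0,\dots,0)=r^2/2+\varepsilon Nr^3$ for $r\in[0,1]$, and $f\geq1/2$ on this segment for large $N$. Suppose that a normal possibility function is uniformly within $\eta'\leq1/4$ of $f$. Then $V$ is within $4\eta'$ of a quadratic polynomial on the segment. Taking the third finite difference with step $1/3$ gives $2\varepsilon N/9\leq32\eta'$. Hence $\eta\geq N4^{-N}/144$. As $r\mapsto r/\log(e/r)$ is increasing on $(0,1]$,
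$$
\frac{\eta}{\log(e/\eta)}\geq c\,4^{-N}\geq c\,\delta.
$$

For (ii), take $V(x)=|x|^2/2+\varepsilon x_1^3\chi(x)$ with $\varepsilon\to0$. The same two arguments give $\delta\leq C\varepsilon$ and $\varepsilon/144\leq\eta\to0$. Moreover $f=e^{O(\varepsilon)}\,\Nb(0,I)$ uniformly on $\R^d$. Since $\omega$ and $\omega_n$ vanish for $\Nb(0,I)$, it follows from their definitions that $\omega\leq C\varepsilon$ and $\omega_n\leq Cn\varepsilon$.
\end{proof}

\end{document}
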